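# Test Set Bounds for Relational Data when the Strength of Dependence is Unknown

Claude

*Autonomous unpublished manuscript*

The test set bound of Dhurandhar and Dobra for relational data takes a strength of dependence $d$ as input and becomes Hoeffding's inequality at $d=0$. In applications $d$ has to be estimated. We ask what can be guaranteed, under the same assumptions, by a bound that sees the losses of one connected component in their sampling order but is not told $d$. The answer is not monotone in $d$. We construct a bound that is valid for every sample size $N$ and every $d\in[0,1]$, and whose width on non-degenerate data is of order $N^{-1/2}$ whenever $0<d<1$. On independent data, however, no valid bound can be guaranteed to shrink at all. The transition occurs at $d\asymp 1/\sqrt{\ln N}$, and the obstruction disappears for the 0-1 loss or when a second growing component is available. We also determine the effective sample size. It is $(1-d)^2N$ for $0<d\le 1/2$, just as if $d$ were known, and $(1-d)^4N/d^2$ for $1/2<d<1$.

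Additional Key Words and Phrases: Statistical Relational Learning, distribution-free bounds, effective sample size, Pólya urn

## 1. INTRODUCTION

When a classifier is tested on linked objects, such as web pages or members of a social network, its errors are correlated. A test set bound must then account for the dependence. The bounds of [Janson 2004; Ralaivola et al. 2009] do so through a dependency graph, and they give no information when every pair of datapoints may be dependent. [Dhurandhar and Dobra] treat this case by assuming that the conditional mean of each loss is a mixture of the generalization error and the average of the earlier losses. The weight $d$ of that average is the strength of dependence.

Their theorems take $d$ as given, while their experiments estimate it from the sample. This raises a question. *Can a bound learn $d$ from the data, remain valid, and still reduce to Hoeffding's inequality when the data are independent?* We show that it can learn every strength strictly between 0 and 1, but in general it cannot certify independence. The reason is that a Pólya urn has $d=1$, looks like an i.i.d. sequence, and has an average that converges to a random limit instead of its mean. An intermediate strength leaves a trace in the running average that the urn cannot imitate.

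The underlying processes have been studied in other fields. For the 0-1 loss the assumption defines the correlated Bernoulli process of [Drezner and Farnum 1993], a relative of the elephant random walk. [Heyde 2004] showed that its average converges only at rate $N^{d-1}$ when $d>1/2$. [Bercu and Laulin 2021] estimate the memory of the elephant random walk, whose limiting mean is known. [Christopeit and Massmann 2018; 2019] study the consistency and limit laws of least squares in a model of adaptive learning that contains our regression with i.i.d. additive noise. An example in [Lai and Wei 1982], closely related to the case $d=1$, shows that least squares can be inconsistent. Our concern differs from these works: we want an interval for the mean that is valid at every sample size over the whole class.

Bounds that estimate their own dependence parameter have recently been derived for stationary chains by [Alquier and Doukhan 2026]. The closest negative result is that of [Kojevnikov and Song 2021], who show that the mean cannot be consistently tested from one cluster with unrestricted dependence. We return to both in Section 5.

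Sections 2 and 3 give the definitions and assumptions. Section 4 presents the bound and the impossibility result, and Section 5 compares them with earlier work. Section 6 determines the effective sample size, and Section 7 concludes. The theorems are proved in the appendix.

## 2. PRELIMINARIES

**Losses:** A fixed classifier is tested on one connected component with $N\ge3$ datapoints. Its losses, in sampling order, are $Z_1,\dots,Z_N\in[0,1]$. We write $\bar Z_i$ for the average of the first $i$ losses and $\mathcal F_i$ for the $\sigma$-field they generate.

**Generalization Error and Hold-out Error:** The generalization error is $\mu=E[Z_1]$. The hold-out error is $\bar Z_N$.

**Test Set Bound:** A bound is a possibly empty interval $C_N\subseteq[0,1]$ computed measurably from the losses. Its width is $|C_N|$.

Throughout, $n=N-1$ and $T=\ln N$. Sums without limits run over $i=1,\dots,n$, and $\|G\|^2=\sum G_i^2$. The symbols $O_P$ and $o_P$ denote orders in probability as $N\to\infty$.

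## 3. SETUP

The first two assumptions are the hypotheses of Theorem 2 of [Dhurandhar and Dobra] for one component.

### 3.1 Assumption 1

For some $d\in[0,1]$ and all $i\ge1$,
$$E[Z_{i+1}\mid\mathcal F_i]=d\bar Z_i+(1-d)E[Z_{i+1}].$$

### 3.2 Assumption 2

All losses have mean $\mu$.

We call a bound **valid at level $\alpha$** if $P[\mu\in C_N]\ge1-\alpha$ for every process satisfying Assumptions 1 and 2, whatever $\mu$ and $d$ are. Every process below satisfies these two assumptions.

### 3.3 Assumption 3

For some $v>0$ and all $i\ge1$, $\mathrm{Var}(Z_{i+1}\mid\mathcal F_i)\ge v$.

This assumption is used only to analyze width. Validity does not need it, and the bound does not know $v$. It excludes cases such as constant losses, which fit every $d$. For the 0-1 loss with $0<\mu<1$ and $d<1$ it holds automatically, with $v=(1-d)^2\mu(1-\mu)$.

## 4. RESULTS

We test each candidate pair $(m,c)\in[0,1]^2$ for $(\mu,d)$ through its residuals
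$$r_i=Z_{i+1}-c\bar Z_i-(1-c)m,\qquad i=1,\dots,n.$$
Let $\ell=\ln(8/\alpha)$ and $\bar Z_0=\bar Z_1$, and define
$$D_i=\frac1{i+1}\sum_{j=0}^i\bar Z_j-\bar Z_i,\qquad
w_i(c)=\begin{cases}1,&c\le\frac12,\\[2pt] 1-\frac{2c-1}{c}\left(\frac in\right)^{c-1},&c>\frac12,\end{cases}$$
$$B_s(G)=\tfrac12\sqrt{(\|G\|^2+s)\left(2\ell+\ln(1+\|G\|^2/s)\right)}.$$
The pair is *accepted* if it meets all of the following conditions.

- **(C1)** $|\sum r_i|\le\sqrt{n\ell/2}$.
- **(C2)** $|\sum D_ir_i|\le B_T(D)$.
- **(C3)** $|\sum w_i(c)r_i|\le\|w(c)\|\sqrt{\ell/2}$.
- **(C4)** $|\sum G_ir_i|\le B_T(G)$ for $G_i=\bar Z_i-m$.
- **(C5)** If $Z_1=\dots=Z_\tau=1-Z_{\tau+1}\in\{0,1\}$ for some $1\le\tau\le n$, then $(1-c)\tau\ge e^{-\ell}$.
- **(C6)** This applies only if a second, independent component with the same $\mu$ and $d$ is supplied. Let it have size $N'\ge2$ and average loss $\bar Z'$, and put $n'=\min(n,N')$. Then $|\sum G_ir_i|\le B_{\ln n'}(G)$ for $G_i=(\bar Z_i-\bar Z')\mathbf 1\{i\le n'\}$.

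Our bound $C_N^*$ is the smallest closed interval containing the first coordinate of every accepted pair. Conditions (C1) and (C2) locate $d$, and (C3) gives the best constant when $d>1/2$. The other three are needed only near independence.

Inverting tests based on instruments goes back to [Anderson and Rubin 1949]. The instrument $D_i$ is a recursive mean adjustment in the sense of [So and Shin 1999], and the weights $w_i$ follow the orthogonalization of [Neyman 1959].

THEOREM 1. *For every $N\ge 3$ and $\alpha\in(0,1)$, the bound $C_N^*$ is valid at level $\alpha$.*

To describe the width, let
$$g(d)=\begin{cases}(1-d)^2,&0\le d\le1/2,\\ (1-d)^4/d^2,&1/2<d<1.\end{cases}$$

THEOREM 2. *Fix $\alpha$, and let Assumption 3 hold with a fixed $v$. Then*
$$|C_N^*|\le(2+o_P(1))\sqrt{\frac{\ln(8/\alpha)}{2g(d)N}}$$
*in each of the following cases. In (b) and (c) the process may change with $N$.*

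*(a) The process is fixed and $0<d<1$.*

*(b) $d\to0$ and $d^2\ln N\to\infty$.*

*(c) $d\to0$, possibly with $d=0$, and either the losses take values in $\{0,1\}$ or there is a second component with $N'\to\infty$.*

In (b) and (c) this is Hoeffding's width with $8/\alpha$ in place of $2/\alpha$. The second component may grow arbitrarily slowly. What Theorem 2 leaves out for $d<1$ is a single component with a general loss and $d^2\ln N$ bounded. The next theorem shows that no other bound can cover this case.

THEOREM 3. *Let $F$ be any distribution on $(0,1)$ other than a point mass, and let $F_\theta(dz)\propto e^{\theta z}F(dz)$. For all $\epsilon,\eta,K_0>0$ there are $\alpha_0,d_0,v>0$ such that the following holds for every $N$ and every single-component bound $C_N$ that is valid at a level $\alpha\le\alpha_0$.*

*(a) For some $|\theta|\le\epsilon$, i.i.d. losses with distribution $F_\theta$ give $E|C_N|\ge1-\eta$.*

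*(b) For every $d\le d_0$ with $d^2\ln N\le K_0$, some process of strength $d$ that satisfies Assumption 3 with constant $v$ gives $E|C_N|\ge1-\eta$.*

Since $\alpha_0$ does not depend on $N$, a high-confidence bound can be nearly vacuous on independent data however large the sample is. The proof bounds an average over $\theta$. Hence, for any sequence of such bounds, Fatou's lemma gives a single $\theta$ with $\limsup_N E|C_N|\ge1-\eta$.

The effect is already present at 95% confidence, as the next result shows. The same result explains why our bound uses the sampling order. Let $P_{p,d}$ be the process with values in $\{\frac12,1\}$ in which each loss after the first copies a uniformly chosen earlier loss with probability $d$. All other losses are fresh and equal 1 with probability $p$.

PROPOSITION 1. *Let $C_N$ be a single-component bound valid at level $\alpha\le1/2$, and let $\beta=2\alpha\ln\frac e{2\alpha}$.*

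*(a) $\int_0^1E_{p,0}|C_N|\,dp\ge\frac16-\frac\beta4$. At $\alpha=0.05$ this exceeds $0.08$.*

*(b) If $C_N$ is a symmetric function of the losses, then $\int_0^1E_{p,d}|C_N|\,dp\ge1-\frac{\beta+2/N}{1-d}$ for every $d<1$.*

PROOF. Fix $m\in(0,1)$. Let $Z_1=\frac12$ with probability $2\min(m,1-m)$, and otherwise let $Z_1$ be the point of $\{0,1\}$ nearest to $m$. If $Z_1=\frac12$, let $Z_2$ be uniform on $\{0,1\}$. Let every other loss copy a uniformly chosen earlier one. This process has mean $m$ and strength 1.

The event $\mathcal E=\{Z_1=\frac12,Z_2=1\}$ has probability $\min(m,1-m)$. By validity,
$$P[m\notin C_N\mid\mathcal E]\le a(m):=\min\Big(1,\frac{\alpha}{\min(m,1-m)}\Big),\qquad\int_0^1a(m)\,dm=\beta.$$
Given $\mathcal E$, the process is a Pólya urn. Its law is $\int_0^1P_{p,0}[\,\cdot\mid\mathcal E]\,dp$, and its number $S$ of ones is uniform on $\{1,\dots,N-1\}$.

(a) Since $P_{p,0}[\mathcal E]=p(1-p)\le\frac14$, we have $\int P_{p,0}[\mathcal E,\ m\notin C_N]\,dp\le a(m)/4$. Subtract this from $\int P_{p,0}[\mathcal E]\,dp=\frac16$ and integrate over $m$.

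(b) On $\{\frac12,1\}^N$ the bound depends only on $S$, so at most $2+Na(m)$ values of $S$ exclude $m$. Couple the processes $P_{p,d}$ for all $p$ by using the same copying choices and setting the $j$th fresh loss to 1 when $U_j\le p$, with independent uniform $U_j$. Let $\nu$ be the number of fresh losses.

Given the copying choices and the ranks of $U_1,\dots,U_\nu$, the set $\{p:S=s\}$ is either empty or one specified spacing of these points. Its expected length is at most $1/(\nu+1)$. As $\nu-1$ is binomial with parameters $N-1$ and $1-d$,
$$\int_0^1P_{p,d}[S=s]\,dp\le E[1/\nu]\le\frac1{(1-d)N}.$$
Sum over the values of $s$ that exclude $m$ and integrate over $m$. □

## 5. COMPARISON OF BOUNDS

### 5.1 The Bound of Dhurandhar and Dobra

**Applicability:** Their bound requires $d$ but not the sampling order. Ours requires the order but not $d$. Proposition 1(b) shows that one cannot in general dispense with both.

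**Tightness:** For one component their half-width is $d(1-1/N)+\sqrt{\ln(2/\alpha)/(2N)}$, which tends to $d$. Ours is $O_P(N^{-1/2})$ for every $0<d<1$ under Assumption 3. For $d>1/2$ this is faster than the convergence of the hold-out error itself.

### 5.2 Empirical Concentration Bounds

**Applicability:** [Alquier and Doukhan 2026] estimate a contraction margin of a stationary chain. Their guarantee holds beyond an unknown sample size that depends on the process, a limitation they point out. Our class is different, being non-stationary and having a one-parameter dependence structure. Within it, Theorem 1 holds at every sample size.

**Tightness:** Their radius is asymptotically within any chosen factor of the radius for known dependence. In our model, Section 6 shows that a bound valid at every sample size can match the known-$d$ constant for $0<d\le1/2$ but not for $d>1/2$.

### 5.3 Inference with Large Clusters

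[Kojevnikov and Song 2021] obtain their impossibility result by adding a common Gaussian shock to independent data. They also show that two clusters of size proportional to the sample suffice under a central limit condition. Theorem 3 and Theorem 2(c) exhibit a similar contrast between one component and two. Here, however, the competing process must satisfy Assumption 1 exactly, and the obstruction disappears once $d^2\ln N\to\infty$.

## 6. BOUNDS ON EFFECTIVE SAMPLE SIZE

The effective sample size $\gamma$ of [Jensen and Neville 2002] is the size of an equally informative i.i.d. sample. We measure it by equating the width of a bound with Hoeffding's width $2\sqrt{\ln(2/\alpha)/(2\gamma)}$, letting first $N\to\infty$ and then $\alpha\to0$. In this sense Theorem 2 attains $\gamma=g(d)N$. The next theorem shows that no valid bound guarantees more, at any value of $d$.

THEOREM 4. *Let $0\le d<1$ and $g'>g(d)$, and let $P$ be the process with 0-1 losses, mean $1/2$ and strength $d$. For all sufficiently small $\alpha$, every sequence of single-component bounds valid at level $\alpha$ satisfies*
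$$\liminf_{N\to\infty}P\left[|C_N|\ge2\sqrt{\frac{\ln(8/\alpha)}{2g'N}}\,\right]>0.$$
*Validity for 0-1 losses suffices. If validity is required only at the true $d$, the same holds for every $g'>(1-d)^2$.*

When $d$ is known, condition (C1) with $c=d$ attains $(1-d)^2N$. We thus obtain Table I.

| Strength | $d$ known | $d$ unknown, 0-1 loss | $d$ unknown, general loss |
|---|---|---|---|
| $d=0$ | $N$ | $N$ | width need not shrink |
| $0<d\le\frac12$ | $(1-d)^2N$ | $(1-d)^2N$ | $(1-d)^2N$ |
| $\frac12<d<1$ | $(1-d)^2N$ | $(1-d)^4N/d^2$ | $(1-d)^4N/d^2$ |

Table I. Worst-case effective sample size of one ordered component under Assumption 3.

At $d=3/4$, for example, not knowing $d$ costs a factor of 9 in sample size.

## 7. CONCLUSION

A valid test set bound can do without the strength of dependence when $0<d<1$, and the cost of doing so is exactly described by $g$. With one component and a general loss, it cannot also reduce to Hoeffding's inequality at independence.

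Our validity statement holds in finite samples, but our upper bounds on width are asymptotic. For $d\le1/2$ the error terms in our proofs decay only logarithmically, so we do not claim that $C_N^*$ is tight on small datasets. For general losses and small $d$, Theorem 3 shows that a sample size exponential in $1/d^2$ is unavoidable. The best way to pool many small components with unknown strengths remains open.

## REFERENCES

Alquier, P. and Doukhan, P. 2026. Empirical concentration for chains with infinite memory. arXiv:2610.32265.

Anderson, T. W. and Rubin, H. 1949. Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist. 20*, 46–63.

Bercu, B. and Laulin, L. 2021. How to estimate the memory of the elephant random walk. arXiv:2112.10405.

Christopeit, N. and Massmann, M. 2018. Estimating structural parameters in regression models with adaptive learning. *Econometric Theory 34*, 68–111.

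Christopeit, N. and Massmann, M. 2019. Strong consistency of the least squares estimator in regression models with adaptive learning. *Electron. J. Statist. 13*, 1646–1693.

de la Peña, V., Klass, M., and Lai, T. L. 2004. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab. 32*, 1902–1933.

Dhurandhar, A. and Dobra, A. Test set bounds for relational data that vary with strength of dependence. Manuscript.

Diaconis, P. and Ylvisaker, D. 1979. Conjugate priors for exponential families. *Ann. Statist. 7*, 269–281.

Drezner, Z. and Farnum, N. 1993. A generalized binomial distribution. *Comm. Statist. Theory Methods 22*, 3051–3063.

Heyde, C. C. 2004. Asymptotics and criticality for a correlated Bernoulli process. *Aust. N. Z. J. Stat. 46*, 53–57.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA 58*, 13–30.

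Janson, S. 2004. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms 24*, 234–248.

Jensen, D. and Neville, J. 2002. Linkage and autocorrelation cause feature selection bias in relational learning. In *ICML*. 259–266.

Kakutani, S. 1948. On equivalence of infinite product measures. *Ann. of Math. 49*, 214–224.

Kojevnikov, D. and Song, K. 2021. Some impossibility results for inference with cluster dependence with large clusters. arXiv:2109.03971.

Lai, T. L. and Wei, C. Z. 1982. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist. 10*, 154–166.

Neyman, J. 1959. Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*. 213–234.

Ralaivola, L., Szafranski, M., and Stempfel, G. 2009. Chromatic PAC-Bayes bounds for non-iid data. In *AISTATS*.

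Robbins, H. 1970. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist. 41*, 1397–1409.

So, B. S. and Shin, D. W. 1999. Recursive mean adjustment in time-series inferences. *Statist. Probab. Lett. 43*, 65–73.

## APPENDIX

The letter $K$ denotes constants that do not depend on $N$. Put $X_i=\bar Z_i-\mu$, $\xi_1=X_1$ and $\xi_{i+1}=Z_{i+1}-\mu-dX_i$ for $i\ge1$. Given $\mathcal F_i$, the variable $\xi_{i+1}$ is centered and lies in an interval of length 1. For $i\ge1$,
$$(i+1)X_{i+1}=(i+d)X_i+\xi_{i+1},\tag{1}$$
$$r_i=\xi_{i+1}+(d-c)X_i+b,\qquad\text{where } b=(1-c)(\mu-m).\tag{2}$$

### A. Proof of Theorem 1

We use two standard inequalities [Hoeffding 1963; Robbins 1970; de la Peña et al. 2004].

LEMMA 1. *Let $G_i$ be bounded and $\mathcal F_i$-measurable, let $M_j=\sum_{i\le j}G_i\xi_{i+1}$, and let $s,u>0$.*

*(a) If $G$ is deterministic, then $P[|M_n|>\|G\|\sqrt{u/2}]\le2e^{-u}$.*

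*(b) With probability at least $1-e^{-u}$,*
$$\max_{j\le n}M_j^2\le\tfrac14(\|G\|^2+s)\left(2u+\ln(1+\|G\|^2/s)\right).$$

PROOF. Let $V_j=\sum_{i\le j}G_i^2$. By Hoeffding's lemma, $\exp(\lambda M_j-\lambda^2V_j/8)$ is a supermartingale for each real $\lambda$, and Chernoff's method gives (a). Averaging over a centered normal $\lambda$ of variance $4/s$ gives the supermartingale $\sqrt{s/(V_j+s)}\exp(2M_j^2/(V_j+s))$. It starts at 1, so it ever exceeds $e^u$ with probability at most $e^{-u}$. Since $V_j\le\|G\|^2$, this gives (b). □

At $(m,c)=(\mu,d)$ we have $r_i=\xi_{i+1}$. By Lemma 1, (C1) and (C3) each fail with probability at most $2e^{-\ell}$, and (C2), (C4) and (C6) each fail with probability at most $e^{-\ell}$. For (C6) we first condition on the second component.

On the event $Z_1=\dots=Z_t\in\{0,1\}$ we have $E[|Z_{t+1}-Z_1|\mid\mathcal F_t]=(1-d)|\mu-Z_1|$. So the pattern in (C5) occurs with $\tau=t$ with probability at most $1-d$. If $d=1$, it almost surely does not occur. If $d<1$, at most $e^{-\ell}/(1-d)$ values of $t$ violate (C5), which therefore fails with probability at most $e^{-\ell}$.

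The true pair is thus rejected with probability at most $8e^{-\ell}=\alpha$. □

### B. Proof of Theorem 2

Let $H_i=\frac1{i+1}\sum_{j=0}^iX_j$, where $X_0=X_1$, so that $D_i=H_i-X_i$. Define
$$Q=\sum X_i^2,\qquad \bar X=\frac1n\sum X_i,\qquad R=\sqrt{(Q+T)\ln(e+Q/T)},$$
$$U=\sqrt N|X_N|+n^{-1/2}\sum(|X_i|+|H_i|),\qquad A(G)=\sum G_i(X_i-\bar X).$$
Hardy's inequality gives $\|H\|^2\le4\sum_{i=0}^nX_i^2\le8Q$, and hence $\|D\|^2\le18Q$. By Lemma 1(b), for bounded $\mathcal F_i$-measurable $G_i$,
$$\|G\|^2\le KQ\quad\Longrightarrow\quad\max_{j\le n}\Big|\sum_{i\le j}G_i\xi_{i+1}\Big|=O_P(R)\ \text{ and }\ B_T(G)=O(R).\tag{3}$$

The following identity is the central step. It shows that the correlation of the observable $D$ with the unobservable $X$ is proportional to $d$, up to noise and boundary terms.

LEMMA 2. *We have*
$$(1-d)\sum D_iX_i=dQ+\sum H_i\xi_{i+1}-NX_NH_n+X_1^2.$$
*Consequently $(1-d)A(D)=dQ+O_P(R+U^2)$.*

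PROOF. By (1) and the relation $i(H_i-H_{i-1})=-D_i$,
$$(i+1)X_{i+1}H_i-iX_iH_{i-1}=-D_iX_i+(dX_i+\xi_{i+1})H_i=-(1-d)D_iX_i+dX_i^2+H_i\xi_{i+1}.$$
Summing gives the identity. The second claim follows from (3), $N|X_NH_n|\le2U^2$, $|\bar X\sum D_i|\le U^2$ and $X_1^2\le1\le R$. □

LEMMA 3. *Let Assumption 3 hold.*

*(a) For fixed $d_1<1/2$, uniformly over processes with $d\le d_1$ and the given $v$, we have $U=O_P(1)$, $Q=O_P(T)$ and $Q\ge(v-o_P(1))T$.*

*(b) If $d=1/2$, then $U^2=O_P(T)$, $Q=O_P(T^2)$ and $P[Q\le T^{3/2}]\to0$.*

*(c) If $1/2<d<1$, then $i^{1-d}X_i$ converges almost surely to a square-integrable $L$ with $P[L=0]=0$, and $E(X_i-Li^{d-1})^2\le K/i$.*

PROOF. We use the martingale of [Heyde 2004]. Let $\rho_i=\Gamma(i+d)/i!$, which equals $i^{d-1}(1+O(1/i))$ uniformly in $d$. Solving (1) gives
$$X_i=\rho_i\sum_{l=1}^i\frac{\xi_l}{l\rho_l},\qquad EX_i^2\le Ki^{2d-2}\sum_{l=1}^il^{-2d}.\tag{4}$$
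Thus $EX_i^2\le K/i$ in (a), and $EX_i^2\le KT/i$ for $i\le N$ in (b). Markov's inequality gives the upper bounds on $U$ and $Q$.

For the lower bounds, square (1) to get
$$(i+1)X_{i+1}^2-iX_i^2=a_iX_i^2+\frac{2(i+d)}{i+1}X_i\xi_{i+1}+\frac{\xi_{i+1}^2}{i+1},\qquad a_i=\frac{(2d-1)i+d^2}{i+1}.$$
The partial sums of $(\xi_{i+1}^2-E[\xi_{i+1}^2\mid\mathcal F_i])/(i+1)$ form an $L^2$-bounded martingale. By Doob's inequality, Assumption 3 and (3), uniformly in $j\le N$,
$$jX_j^2\ge\sum_{i<j}a_iX_i^2+v\ln j-O_P(R).\tag{5}$$

In (a) we have $a_i\ge-1$, $R=O_P(\sqrt T)$ and $NX_N^2=O_P(1)$. Taking $j=N$ gives $Q\ge vT-O_P(\sqrt T)$.

In (b) we have $a_i\ge0$, and $R=o(T)$ on the event $\{Q\le T^{3/2}\}$. On this event, outside a set of vanishing probability, (5) gives $jX_j^2\ge vT/3$ for all $\sqrt N\le j\le n$. Then $Q\ge vT^2/7$, a contradiction for large $N$.

In (c) the series $L=\sum_{l\ge1}\xi_l/(l\rho_l)$ converges almost surely and in $L^2$. Let $Y_j$ be its tail after index $j$, and let $s_j^2=\sum_{l>j}(l\rho_l)^{-2}\le Kj^{1-2d}$. Since $X_i=\rho_i(L-Y_i)$, the convergence and the $L^2$ estimate follow.

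It remains to show that $L\ne0$. Given $\mathcal F_j$, the variable $Y_j$ is centered and has variance at least $vs_j^2$. It is sub-Gaussian by Hoeffding's lemma, so its fourth moment is at most $Ks_j^4$. By Hölder's inequality, a centered variable $Y$ takes each sign with probability at least $(EY^2)^2/(4EY^4)$. Hence $P[L=0\mid\mathcal F_j]\le1-v^2/(4K)$ for all $j\ge1$. Lévy's zero-one law gives $P[L=0]=0$. □

We now prove the theorem. Let $\Delta$ be the supremum of $|c-d|$ over accepted pairs, with $\Delta=0$ if there are none. All estimates below are uniform over accepted pairs.

Let $G$ be any sequence, with average $\bar G$. By (2), $\sum(G_i-\bar G)(r_i-\xi_{i+1})=(d-c)A(G)$. Using $|\bar G|\le\|G\|/\sqrt n$, (C1) and $\sum\xi_{i+1}=O_P(\sqrt n)$, we obtain
$$|c-d|\,|A(G)|\le\Big|\sum G_ir_i\Big|+\Big|\sum G_i\xi_{i+1}\Big|+O_P(1)\|G\|.\tag{6}$$
With $G=D$, (C2) and (3) give
$$\Delta\,|A(D)|=O_P(R).\tag{7}$$
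Also, (C1) and (2) give
$$\Big|b+\frac1n\sum\xi_{i+1}\Big|\le\frac{\sqrt{\ell/2}+\Delta U}{\sqrt n}.\tag{8}$$

Suppose that $\Delta(1+U)=o_P(1)$. Then (8) gives $b=O_P(n^{-1/2})$ and $\mu-m=b/(1-d)+o_P(n^{-1/2})$. It also confines $b$ to an interval of length $(2+o_P(1))\sqrt{\ell/(2n)}$. This is the claimed width when $d\le1/2$. So in Cases 1 to 4 it suffices to show that $\Delta(1+U)=o_P(1)$.

**Case 1: part (a) with $d<1/2$, and part (b).** Here $d\sqrt T\to\infty$, $U=O_P(1)$ and $R=O_P(\sqrt T)$. Lemmas 2 and 3(a) give $A(D)\ge(v-o_P(1))dT$. By (7), $\Delta=O_P(1/(d\sqrt T))=o_P(1)$.

**Case 2: part (a) with $d=1/2$.** Lemma 3(b) gives $R=O_P(\sqrt{Q\ln T})$ and $R+U^2=o_P(Q)$. Hence $A(D)=(1+o_P(1))Q$, and (7) gives $\Delta=O_P(T^{-3/4}\sqrt{\ln T})$. This suffices because $U=O_P(\sqrt T)$.

**Case 3: part (c) with 0-1 losses.** Each value has conditional probability at least $v$. So the index $\tau$ in (C5) exists with probability tending to 1 and is $O_P(1)$. It follows that $1/(1-c)=O_P(1)$. Since $\Delta\le1$ and $U=O_P(1)$, (8) gives $\mu-m=O_P(n^{-1/2})$.

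The sequence in (C4) is $G_i=X_i+(\mu-m)$. It satisfies $\|G\|^2=O_P(T)$ and
$$\sum G_i\xi_{i+1}=\sum X_i\xi_{i+1}+(\mu-m)\sum\xi_{i+1}=O_P(\sqrt T).$$
Moreover $A(G)=Q-n\bar X^2\ge(v-o_P(1))T$. By (6) and (C4), $\Delta=O_P(T^{-1/2})$.

**Case 4: part (c) with a second component.** By (4), both $\bar Z'-\mu$ and $\bar X$ are $O_P(1/\sqrt{n'})$, and $\sum_{i\le n'}X_i=O_P(\sqrt{n'})$. Apply Lemma 3(a) at sample size $n'+1$. The sequence in (C6) then satisfies $\|G\|^2=O_P(\ln n')$ and
$$A(G)=\sum_{i\le n'}X_i^2+O_P(1)\ge(v-o_P(1))\ln n'.$$
By (6), (C6) and Lemma 1(b), $\Delta=O_P(1/\sqrt{\ln n'})$. This suffices because $U=O_P(1)$.

**Case 5: part (a) with $d>1/2$.** By Lemma 3(c), almost surely $X_i\sim Li^{d-1}$ and $D_i\sim\frac{1-d}dLi^{d-1}$. Therefore
$$Q\sim\frac{L^2n^{2d-1}}{2d-1},\qquad A(D)\sim\frac{1-d}d\Big(\frac1{2d-1}-\frac1{d^2}\Big)L^2n^{2d-1}.$$
The last coefficient is positive and $L\neq0$, so (7) gives $\Delta=O_P(n^{1/2-d}\sqrt T)$.

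We now use (C3). Fix a compact interval $I\subset(\frac12,1)$ with $d$ in its interior. On $I$ the derivatives satisfy $|w_i'(u)|\le K(i/n)^{\min I-1}(1+\ln(n/i))$. Hence $\|w'(u)\|^2\le Kn$ and $\|w(c)-w(d)\|\le K|c-d|\sqrt n$ for $c\in I$.

The function $1-\frac{2d-1}dt^{d-1}$ and its square both have integral $\kappa=(1-d)^2/d^2$ over $(0,1)$. It follows that
$$\sum w_i(c)=(\kappa+o_P(1))n,\qquad\|w(c)\|^2=(\kappa+o_P(1))n.\tag{9}$$
By the Cauchy–Schwarz inequality and $E(\sum w_i'(u)\xi_{i+1})^2\le Kn$,
$$\Big|\sum(w_i(c)-w_i(d))\xi_{i+1}\Big|^2\le\Delta\int_I\Big(\sum w_i'(u)\xi_{i+1}\Big)^2du=o_P(n).\tag{10}$$

The weights were chosen to cancel the leading part of $X_i$. Indeed,
$$\sum w_i(d)i^{d-1}=\frac{n^d}d+O(1)-\frac{2d-1}dn^{1-d}\Big(\frac{n^{2d-1}}{2d-1}+O(1)\Big)=O(n^{1-d}).$$
By Lemma 3(c), the remaining part satisfies
$$E\sum|w_i(d)|\,|X_i-Li^{d-1}|\le K\sum(i/n)^{d-1}i^{-1/2}=O(\sqrt n).$$
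So $\sum w_i(d)X_i=O_P(\sqrt n)$, and
$$\Delta\Big|\sum w_i(c)X_i\Big|\le\Delta\left(O_P(\sqrt n)+K\Delta\sqrt{nQ}\right)=o_P(\sqrt n).\tag{11}$$

Substituting (2) and (9)–(11) into (C3) gives
$$\Big|b+\frac1{\kappa n}\sum w_i(d)\xi_{i+1}\Big|\le(1+o_P(1))\sqrt{\frac\ell{2\kappa n}}.$$
The sum on the left is $O_P(\sqrt n)$ and does not depend on $(m,c)$. As before, $\mu-m=b/(1-d)+o_P(n^{-1/2})$. Since $(1-d)^2\kappa=g(d)$, the theorem follows. □

### C. Proof of Theorem 3

Write $F_\theta(dz)=e^{\theta z-\psi(\theta)}F(dz)$. This distribution has mean $\psi'(\theta)$ and variance $\psi''(\theta)$. Let $\sigma^2=\min_{|\theta|\le\epsilon}\psi''(\theta)\in(0,\frac14]$.

Draw $\theta$ from the density $\varphi\propto(\epsilon^2-\theta^2)^2$ on $[-\epsilon,\epsilon]$, for which $\int\varphi'^2/\varphi<\infty$, and then draw i.i.d. losses from $F_\theta$. Call the resulting mixture $\Pi$. For each $m\in(0,1)$ we construct a process of mean $m$ and strength 1 with respect to which $\Pi$ is absolutely continuous.

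**Step 1: $\Pi$ nearly has strength 1.** For $i\ge0$, let $q_i$ be the average of $F_\theta$ under the posterior density proportional to $\varphi(\theta)e^{i(\theta\bar Z_i-\psi(\theta))}$. This is defined for every history in $[0,1]^i$, and under $\Pi$ it is the conditional law of $Z_{i+1}$. It has mean $\mu_i\in(0,1)$ and variance $\sigma_i^2\ge\sigma^2$.

Since $\varphi(\pm\epsilon)=0$, integration by parts as in [Diaconis and Ylvisaker 1979] gives
$$i(\mu_i-\bar Z_i)=E_\Pi[\varphi'(\theta)/\varphi(\theta)\mid\mathcal F_i],\qquad i\ge1.$$
By Jensen's inequality,
$$E_\Pi(\bar Z_i-\mu_i)^2\le K/i^2.\tag{12}$$

**Step 2: an exact correction.** Put $t_0=m$, $t_i=\bar Z_i$ for $i\ge1$, and $e_i=t_i-\mu_i$. Define a process $P^m$ by the following conditional laws for $Z_{i+1}$.

- If $|e_i|\le\sigma^2/2$, use $f_i(z)q_i(dz)$ with $f_i(z)=1+e_i(z-\mu_i)/\sigma_i^2\in[\frac12,\frac32]$.
- If $e_i<-\sigma^2/2$, use $f_iq_i+(1-f_i)\delta_0$ with the constant $f_i=t_i/\mu_i$.
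- If $e_i>\sigma^2/2$, use $f_iq_i+(1-f_i)\delta_1$ with the constant $f_i=(1-t_i)/(1-\mu_i)$.

Each law has mean $t_i$, so $P^m$ has mean $m$ and strength 1. Each law also dominates $f_iq_i$. Hence, for $\mathcal E\in\mathcal F_N$,
$$P^m[\mathcal E]\ge E_\Pi[W_m\mathbf 1_{\mathcal E}],\qquad W_m=\inf_{j\ge1}\prod_{i=0}^{j-1}f_i(Z_{i+1}).\tag{13}$$

**Step 3: $W_m>0$ almost surely under $\Pi$.** This is a square-summability argument of the kind introduced by [Kakutani 1948]. By (12), $\sum_{i\ge0}e_i^2<\infty$ almost surely, so the last two rules apply only finitely often. Their factors are positive, because all losses lie in $(0,1)$ under $\Pi$.

Let $y_i=f_i(Z_{i+1})-1$ when the first rule applies, and $y_i=0$ otherwise. These are martingale differences under $\Pi$, with $|y_i|\le\frac12$ and $E_\Pi y_i^2\le E_\Pi e_i^2/\sigma^2$. So $\sum_{i\ge0}y_i$ and $\sum_{i\ge0}y_i^2$ converge almost surely. The product of the $1+y_i$ therefore has a positive limit, which proves the claim.

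**Step 4: part (a).** Validity gives $P^m[m\notin C_N]\le\alpha$. By (13),
$$\Pi[m\notin C_N]\le\sqrt\alpha+\Pi[W_m<\sqrt\alpha].$$
Integrating over $m$ yields
$$1-E_\Pi|C_N|\le\omega(\alpha):=\sqrt\alpha+\int_0^1\Pi[W_m<\sqrt\alpha]\,dm.\tag{14}$$
The function $\omega$ depends on neither $N$ nor $C_N$. By Step 3 and dominated convergence, $\omega(\alpha)\to0$ as $\alpha\to0$. Since $\Pi$ is an average over $\theta$ of i.i.d. laws, (a) follows.

**Step 5: part (b).** Let $d_0=v=\sigma^2/2$, and let $d\le d_0$. Given $\theta$, put $\mu=\psi'(\theta)$. Draw $Z_1$ from $F_\theta$, and draw $Z_{i+1}$ from
$$\big(1+dX_i(z-\mu)/\psi''(\theta)\big)F_\theta(dz).$$
The density is at least $\frac12$. So this process has mean $\mu$, strength $d$ and conditional variances at least $v$.

Consider the Kullback–Leibler divergence of its first $N$ losses from $F_\theta^{\otimes N}$. By the chain rule, the inequality $KL\le\chi^2$ and (4), it is at most
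$$\frac{d^2}{\sigma^2}\sum EX_i^2\le Kd^2\ln N\le KK_0.$$
By convexity, the mixture $\Pi_d$ of these processes over $\varphi$ satisfies $KL(\Pi_d\|\Pi)\le KK_0$ on $\mathcal F_N$.

Adjoin to both laws an independent uniform $m\in(0,1)$. Apply the inequality $P_1[\mathcal E]\ln(1/P_2[\mathcal E])\le KL(P_1\|P_2)+\ln2$ to $\mathcal E=\{m\notin C_N\}$. When $\omega(\alpha)<1$, (14) gives
$$1-E_{\Pi_d}|C_N|\le\frac{KK_0+\ln2}{\ln(1/\omega(\alpha))}.$$
The right side is at most $\eta$ for small $\alpha$, so some $\theta$ satisfies (b). □

### D. Proof of Theorem 4

Choose $g(d)<g_1<g_2<g'$ and put $h=\sqrt{\ell/(2g')}$. In this proof the constants do not depend on $\alpha$.

If $d\le1/2$, put $\zeta=0$ and $J=(1-d)^2$. If $d>1/2$, use Lemma 3(c) to choose $L_0\ne0$ in the support of $L$, and put
$$\zeta=\frac{(1-d)(2d-1)}{dL_0},\qquad J=\int_0^1(1-d-\zeta Lt^{d-1})^2\,dt.$$
Then $J$ is a continuous function of $L$ that equals $g(d)$ at $L=L_0$. In both cases $q=P[J<g_1]$ is positive and does not depend on $\alpha$.

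For either choice of sign, let $P'$ be the 0-1 process with mean and strength
$$m_\pm=\tfrac12\pm h/\sqrt n,\qquad c=d\mp h\zeta n^{1/2-d}.$$
These parameters are admissible for large $N$. Under $P$, the conditional probability that $Z_{i+1}=1$ is $p_i=\frac12+dX_i\in[\frac{1-d}2,\frac{1+d}2]$ for $i\ge1$, and $p_0=\frac12$. Under $P'$ it is $p_i+\delta_i$, where
$$\delta_0=\pm\frac h{\sqrt n},\qquad\delta_i=\pm\frac h{\sqrt n}\big(1-c-\zeta n^{1-d}X_i\big)\quad(i\ge1).$$

We have $\max_i|\delta_i|\to0$ deterministically. By Lemma 3(c) and (4), under $P$ we have $\sum_{i=0}^n\delta_i^2\to h^2J$ almost surely, and $E\sum_{i=0}^n\delta_i^2\le Kh^2$ for large $N$. The series $\sum_{l\ge1}\xi_l/l$ converges almost surely, so Kronecker's lemma and (4) give $p_i\to\frac12$ almost surely.

Let $\Lambda=\ln(dP/dP')$ on $\mathcal F_N$. For large $N$, its increment at step $i+1$ is at most $K|\delta_i|$ in absolute value. The conditional mean of that increment under $P$ is
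$$\frac{\delta_i^2}{2p_i(1-p_i)}\big(1+O(|\delta_i|)\big).$$
So $\Lambda$ is the sum of a term converging almost surely to $2h^2J$ and a centered term of variance at most $Kh^2$. By Chebyshev's inequality,
$$\limsup_NP[J<g_1,\ \Lambda>2g_2h^2]\le K/h^2.$$
Validity under $P'$ gives
$$P[m_\pm\notin C_N,\ \Lambda\le2g_2h^2]\le\alpha e^{2g_2h^2}=\alpha(8/\alpha)^{g_2/g'}.$$
Combining these estimates for the two signs,
$$\liminf_NP[m_+\in C_N\text{ and }m_-\in C_N]\ge q-2K/h^2-2\alpha(8/\alpha)^{g_2/g'}.$$
The right side tends to $q>0$ as $\alpha\to0$. An interval containing both $m_+$ and $m_-$ has width at least $2h/\sqrt N$, which proves the first claim.

For known $d$, take $\zeta=0$, $J=(1-d)^2$ and $(1-d)^2<g_1<g_2<g'$. Then $P'$ has strength $d$, and the same argument applies. □
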